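# Best-Case Subsampling Error in Stochastic Gradient Langevin Diffusions: Order ⌈d/2⌉ for Weak Noise, Any Order for Strong Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Gradient Langevin Diffusion (SGLDiff) of Jin, Liu and Latz models data subsampling without discretisation error. They bound its stationary bias by a fractional power of the learning rate $\eta$. We ask how small this bias can be when the subsampled gradients really differ, and find that the answer depends on the dimension $d$. On the line, and for strictly log-concave targets in the plane, every such data set has Wasserstein bias at least $c\eta$. For the standard Gaussian target and weak, smooth gradient noise, every such data set has bias at least $c\eta^{\lceil d/2\rceil}$. This order is attained, for the Gaussian and for every other regular target. If strong noise is allowed and $d\geq3$, every positive integer is the exact order of the bias for some data set. The examples leave the dynamics and the uniform switching rule unchanged.

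## 1 INTRODUCTION AND MAIN RESULTS

Bayesian learning with large data sets often relies on the Stochastic Gradient Langevin Dynamics (SGLD; Welling and Teh, 2011), which combines time stepping with data subsampling. To separate these two sources of error, Jin, Liu and Latz (2024) introduced SGLDiff. This process follows the exact Langevin diffusion of one data subset and changes the subset at random times. They view its bias as a best-case error for subsampling methods.

In this work, we determine how far their bias bound can be improved for individual data sets. One unfavourable example shows that a general bound cannot exceed order one. However, it leaves open whether subsampling *must* cost a first-order error. We show that it must in low dimension, and that from dimension three onwards the gradient noise can cancel its own bias. Our examples are built from the full target distribution. They describe the limits of the theory and are not a practical sampler.

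## 2 PROBLEM SETTING

The target on $\mathbb R^d$ is $\mu\propto e^{-\bar\Phi}$, and we identify measures with their densities. A *splitting* is a finite family $(\Phi_i)_{i=1}^N$ with $\bar\Phi=\frac1N\sum_i\Phi_i$ that satisfies Assumption 2.1 below. Repetitions are allowed. We write
$$\Psi_i=\Phi_i-\bar\Phi,\qquad \Sigma=\frac1N\sum_{i=1}^N\nabla\Psi_i\otimes\nabla\Psi_i .$$
The splitting is *non-trivial* if the noise covariance $\Sigma$ is not identically zero. SGLDiff is the solution of
$$\mathrm d\theta_t=-\nabla\Phi_{\boldsymbol i(t/\eta)}(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,$$
where the Markov chain $\boldsymbol i$ is independent of $W$ and has rate one between any two indices. Let $\mu^\eta$ be the stationary law of $\theta_t$. The *subsampling error* is the Wasserstein-1 distance
$$\mathcal E(\eta)=\mathcal W_1(\mu^\eta,\mu).$$
Throughout, the splitting is fixed and $\eta\downarrow0$. Constants $c,C>0$ in bounds on $\mathcal E$ may depend on the splitting, but not on $\eta$. The norm $\|f\|_{C^r}$ is the largest supremum norm of a partial derivative of $f$ of order at most $r$.

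### 2.1 Contributions and outline

On the **learning side**,

- we prove lower bounds that hold for every non-trivial splitting in a given class,
- we identify $\lceil d/2\rceil$ as the best possible order for a standard Gaussian target under weak noise, and
- we show that no order barrier exists under strong noise when $d\geq3$.

On the **analytic side**, we relate both the obstructions and the examples to one matrix differential inequality, whose solvability changes with the dimension.

Section 3 outlines the lower bounds and Section 4 the constructions. Complete proofs are in Appendices A and B.

### 2.2 Main results

The first assumption is the setting of Jin, Liu and Latz. The second is used only in the constructions.

**Assumption 2.1 (Splittings).** Each $\Phi_i$ has a Lipschitz gradient. There are $K,R>0$ such that $\langle\nabla\Phi_i(x)-\nabla\Phi_i(y),x-y\rangle\geq K|x-y|^2$ whenever $|x-y|\geq R$.

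**Assumption 2.2 (Regular targets).** The potential $\bar\Phi$ is smooth, satisfies the inequality in Assumption 2.1, and has bounded derivatives of every order $\geq2$.

In low dimension, a first-order error is unavoidable.

**Theorem 2.1.** *Let $d=1$, or let $d=2$ and $(x-x_*)\cdot\nabla\bar\Phi(x)>0$ for some $x_*$ and almost every $x$. Then every non-trivial splitting satisfies $\mathcal E(\eta)\geq c\eta$ for all small $\eta$.*

The planar condition holds for all strictly convex $\bar\Phi$. The next result gives a barrier in every dimension.

**Theorem 2.2.** *Let $\mu=\mathrm N(0,I_d)$. There is $\delta_d>0$ such that every non-trivial splitting with $\Psi_i\in C^{d+4}$ and $\max_i\|\nabla\Psi_i\|_{C^{d+3}}\leq\delta_d$ satisfies*
$$\mathcal E(\eta)\geq c\,\eta^{\lceil d/2\rceil}\qquad\text{for all small }\eta .$$

This exponent is sharp.

**Theorem 2.3.** *Under Assumption 2.2, for every $r\in\mathbb N$ and $\delta>0$ there is a non-trivial splitting with $\max_i\|\Psi_i\|_{C^r}\leq\delta$ and*
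$$\mathcal E(\eta)\leq C\,\eta^{\lceil d/2\rceil}.$$

If $\bar\Phi$ is strongly convex, then so are these $\Phi_i$ when $r\geq2$ and $\delta$ is small. Our last result shows that the restrictions on the planar target in Theorem 2.1 and on the noise in Theorem 2.2 cannot be dropped.

**Theorem 2.4.** *Let Assumption 2.2 hold. Suppose that $d\geq3$, or that $d=2$ and $\bar\Phi$ has a critical point with $\det\nabla^2\bar\Phi<0$. For every integer $m\geq1$ and every $\sigma>0$ there is a splitting with $\int\operatorname{tr}\Sigma\,\mathrm d\mu\geq\sigma$ and*
$$c\,\eta^m\leq\mathcal E(\eta)\leq C\,\eta^m\qquad\text{for all small }\eta .$$

The planar case includes the Gaussian mixture with $\bar\Phi(x)=|x|^2/2-\log\cosh(2x_1)$.

### 2.3 Comparison with SGLD and related work

Jin, Liu and Latz (2024, Theorem 2.3) prove $\mathcal E(\eta)\leq C\eta^{c_\Phi}$ with $c_\Phi<1/4$. For SGLD, first-order Wasserstein bounds are now known (Li and Wang, 2025; Paulin and Whalley, 2026). The latter work also gives a worst-case lower bound over noise laws of fixed variance.

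The leading term of the SGLD bias is studied by Vollmer et al. (2016) and determined by Ye et al. (2026a). It cannot vanish. Indeed, stationarity of the second moment at step size $h$ gives
$$\mathbb E[\theta\cdot\nabla\bar\Phi(\theta)]-d=\frac h{2N}\sum_i\mathbb E|\nabla\Phi_i(\theta)|^2,$$
whereas the left side is zero under $\mu$. Hence Theorem 2.4 shows that discretisation can cost arbitrarily many orders of accuracy.

Earlier higher-order results modify the algorithm, by correcting the injected noise (Ye et al., 2026b) or by changing the data order (Franzese et al., 2022; Shaw and Whalley, 2025). Closest to our setting, Monmarché and Strickler (2023) expand the invariant measure of a rapidly switched ODE to all orders. Lemma 3.1 below is an argument of this kind, similar also to the order conditions of Abdulle et al. (2014). Our contribution is to decide when these conditions have non-trivial solutions.

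The lower bounds use the classical Rellich–Pohozaev multiplier $x\cdot\nabla$. The constructions borrow the algebraic inversion of a linearised equation from Nash (1956) and Gromov (1986).

## 3 BOUNDING THE ERROR FROM BELOW

Let $\varepsilon=\eta/N$ and $\mathcal L=\Delta-\nabla\bar\Phi\cdot\nabla$, and let $\mathcal L^*$ be its Lebesgue adjoint. For a function $\Psi$, define
$$A_\Psi\rho=\operatorname{div}(\rho\nabla\Psi),\qquad h_j(\Psi)=(\mathcal L^*+A_\Psi)^j\mu,\qquad J_j(\Psi)=h_j(\Psi)\nabla\Psi .$$
In particular, $h_1(\Psi)=\mu\mathcal L\Psi$. The order of the error is governed by
$$\beta_j=\frac1N\sum_i\operatorname{div}J_j(\Psi_i),\qquad j\geq1 .$$

**Lemma 3.1.** *Let $m\geq1$, $\Phi_i\in C^{2m+3}$, and $\beta_j=0$ for $1\leq j<m$.*

*(a) If $\beta_m\neq0$, then $\mathcal E(\eta)\geq c\eta^m$ for small $\eta$.*

*(b) If every $\mathcal L\Psi_i$ has compact support, then $\mathcal E(\eta)\leq C\eta^m$.*

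The dimension enters through the matrices
$$M_j(u)=2j\,\nabla^2u-(\mathcal Lu)I_d .$$

**Lemma 3.2.** *For every splitting and every $u\in C_c^\infty$,*
$$\lim_{\eta\downarrow0}\varepsilon^{-1}\mu^\eta(\mathcal Lu)=-\frac12\int\Sigma:M_1(u)\,\mathrm d\mu .$$

**Lemma 3.3.** *Let $\mu=\mathrm N(0,I_d)$, $d\geq3$ and $j=\lceil d/2\rceil$. There is $\delta_d>0$ such that every non-constant $\Psi\in C^{d+4}$ with $\|\nabla\Psi\|_{C^{d+3}}\leq\delta_d$ satisfies*
$$(-1)^j\int x\cdot J_j(\Psi)\,\mathrm dx>0 .$$

### Proof sketch of Theorems 2.1 and 2.2

We have $M_j(|x|^2/2)=(2j-d+x\cdot\nabla\bar\Phi)I_d$. For a convex potential minimised at the origin, this matrix is positive semidefinite exactly when $2j\geq d$. Under the hypotheses of the theorems, all subsets then contribute to the second moment of $\beta_j$ with the same sign, so they cannot cancel. On the line, the equation $\beta_1=0$ can instead be integrated directly.

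## 4 CANCELLING THE ERROR

With $g=\nabla\Psi\otimes\nabla\Psi$, the product rule gives
$$J_1(\Psi)=\operatorname{div}(\mu g)-\tfrac12\mu\nabla\operatorname{tr}g. \tag{4.1}$$
Thus a covariance $\Sigma=\mu^{2/(d-2)}I_d$ would give $\beta_1=0$. This indicates why cancellation becomes possible at $d=3$. To reach higher orders, we solve all the conditions together.

In this section and in Appendix B, the target satisfies the hypotheses of Theorem 2.4. Choose $R_0$ such that $x\cdot\nabla\bar\Phi\geq d$ for $|x|\geq R_0$. Let $B=\{|x|<2R_0\}$, enlarging $R_0$ so that $B$ contains the saddle point if $d=2$.

Let $\mathcal F$ be the Fréchet space of smooth functions on $\mathbb R^d$ that vanish outside $B$, and let $\mathcal F_0$ be its subspace of functions with integral zero. Fix $n\geq1$ and $r\geq2n+5$, and put
$$T(\Psi)=\big(\Psi,\operatorname{div}J_1(\Psi),\dots,\operatorname{div}J_n(\Psi)\big),\qquad\mathcal Y=\mathcal F\times\mathcal F_0^n .$$

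The first lemma rules out the obstructions of Section 3.

**Lemma 4.1.** *Let $1\leq j<d/2$, or let $j=1$ and $d=2$. Every distribution $u$ on $B$ with $M_j(u)\succeq0$ is constant.*

The second shows that the most nonlinear part of $J_j$ can have a non-zero integral.

**Lemma 4.2.** *Let $j\geq2$ and $S_j(\psi)=\int(A_\psi^j1)\nabla\psi\,\mathrm dx$. Every unit vector is a positive multiple of $S_j(\psi)$ for some $\psi\in C_c^\infty(\mathbb R^d)$.*

Together, they give approximate solutions.

**Lemma 4.3.** *The convex cone generated by $T(\mathcal K)$ is dense in $\mathcal Y$ in each of the following cases, for all $\delta,\sigma>0$:*

*(a) $2n<d$ and $\mathcal K=\{\psi\in C_c^\infty(B):\|\psi\|_{C^r}\leq\delta\}$;*

*(b) $n$ is arbitrary and $\mathcal K=\{\psi\in C_c^\infty(B):\int|\nabla\psi|^2\mathrm d\mu\geq\sigma\}$.*

The last lemma turns approximate solutions into exact ones.

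**Lemma 4.4.** *For every $\delta>0$ there are $N_1\in\mathbb N$ and a non-empty open set $\mathcal U\subset\mathcal Y$ with the following property. Each element of $\mathcal U$ equals $\sum_{i=1}^{N_1}T(\Psi_i)$ for some $\Psi_i\in C^r$, not all constant, with $\|\Psi_i\|_{C^r}\leq\delta$ and $\mathcal L\Psi_i=0$ outside $B$.*

### Proof sketch of Theorems 2.3 and 2.4

We want to prescribe $\sum_iT(\Psi_i)$. By Lemma 4.3, finitely many subsets with positive rational weights bring the remaining discrepancy into $\mathcal U$. Lemma 4.4 removes it exactly. Clearing denominators gives equal weights, and Lemma 3.1 gives the order.

## 5 CONCLUSIONS AND OPEN PROBLEMS

The first-order bias of SGLDiff is unavoidable on the line and for strictly log-concave planar targets. It is avoidable for every regular target in higher dimension. For the standard Gaussian, the best order is $\lceil d/2\rceil$ under weak noise and, when $d\geq3$, unbounded under strong noise. Three questions remain open.

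**Other targets.** Theorem 2.2 uses Hermite expansions. Does it hold for all regular strongly log-concave targets?

**Number of subsets.** Our proof does not bound $N$. How many subsets does order $m$ require?

**Infinite order.** Our splitting depends on $m$. Can one finite non-trivial splitting satisfy $\beta_j=0$ for all $j$?

---

# Supplementary Materials

## A Proofs of Theorems 2.1 and 2.2

Let $\mathcal L_i=\Delta-\nabla\Phi_i\cdot\nabla$. The joint process has generator $(F_i)_i\mapsto(\mathcal L_iF_i+\varepsilon^{-1}(\bar F-F_i))_i$, where a bar denotes the average over $i$. Let $\rho_i$ be the stationary law of $\theta_t$ given that the index is $i$. Then $\bar\rho=\mu^\eta$ and
$$\rho_i(v)=\mu^\eta(v)+\varepsilon\rho_i(\mathcal L_iv),\qquad v\in C_c^2. \tag{A.1}$$

We use three facts from Jin, Liu and Latz (2024). The law $\mu^\eta$ has a finite first moment (their Lemma 4.1) and tends to $\mu$ (their Theorem 2.3). Moreover, if $f$ is 1-Lipschitz, then $f_t(x,i)=\mathbb E_{x,i}f(\theta_t)$ satisfies
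$$\operatorname{Lip}f_t(\cdot,i)\leq Ce^{-ct}, \tag{A.2}$$
uniformly in $\eta$. This is the reflection coupling estimate of Eberle (2016), applied along a common index path in the proof of their Theorem 2.2.

### A.1 Proof of Lemma 3.1

Let $\bar h_k$ be the average of the $h_k(\Psi_i)$. Then $\bar h_1=0$ and $\bar h_{k+1}=\mathcal L^*\bar h_k+\beta_k$. Hence $\bar h_1=\dots=\bar h_m=0$ and $\bar h_{m+1}=\beta_m$.

(a) Choose $u\in C_c^\infty$ with $\int u\beta_m\neq0$. Iterating (A.1) gives
$$\rho_i(u)=\sum_{k=0}^{m+1}\varepsilon^k\mu^\eta(\mathcal L_i^ku)+O(\varepsilon^{m+2}).$$
On averaging over $i$, the left side cancels the term $k=0$. The other test functions are Lipschitz, so replacing $\mu^\eta$ by $\mu$ costs $O(\varepsilon\mathcal E(\eta))$. Therefore
$$\varepsilon^{m+1}\int u\beta_m=O(\varepsilon\mathcal E(\eta))+O(\varepsilon^{m+2}),$$
which proves (a).

(b) For $k\geq1$, each $h_k(\Psi_i)$ has compact support and integral zero. The functions $\tilde\rho_i=\sum_{k=0}^m\varepsilon^kh_k(\Psi_i)$ therefore have mass one. Their average is $\mu$, and
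$$\mathcal L_i^*\tilde\rho_i+\varepsilon^{-1}(\mu-\tilde\rho_i)=\varepsilon^mh_{m+1}(\Psi_i).$$
For 1-Lipschitz $f$, the backward Kolmogorov equation and (A.2) give
$$\Big|\frac{\mathrm d}{\mathrm dt}\frac1N\sum_i\int f_t(\cdot,i)\tilde\rho_i\Big|=\frac{\varepsilon^m}N\Big|\sum_i\int f_t(\cdot,i)h_{m+1}(\Psi_i)\Big|\leq C\varepsilon^me^{-ct}.$$
The integration by parts is justified because $\tilde\rho_i=\mu$ outside a ball and $\mu$ has Gaussian tails.

The differentiated quantity equals $\mu(f)$ at $t=0$. It tends to $\mu^\eta(f)$ as $t\to\infty$ by (A.2), since each $\tilde\rho_i-\rho_i$ has mass zero and a finite first moment. Integrating in $t$ proves (b). ∎

### A.2 Proof of Lemma 3.2

Averaging (A.1) yields $\Delta\mu^\eta=-\operatorname{div}(\frac1N\sum_i\rho_i\nabla\Phi_i)$. Since $0\leq\rho_i\leq N\mu^\eta$, the field on the right is locally dominated by a constant times $\mu^\eta$.

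Interior estimates for $\Delta$ first bound $\mu^\eta$ in $L^p_{\rm loc}$ for some $p>1$. They then upgrade each $L^p_{\rm loc}$ bound to a $W^{1,p}_{\rm loc}$ bound. By Sobolev embedding and iteration, the $\rho_i$ are bounded in $L^2_{\rm loc}$, uniformly in $\eta$.

Now (A.1) implies that $\rho_i\in H^1_{\rm loc}$ and
$$\varepsilon^{-1}\int v(\rho_i-\mu^\eta)=-\int\nabla v\cdot(\nabla\rho_i+\rho_i\nabla\Phi_i) \tag{A.3}$$
for compactly supported $v\in H^1$. Take $v=\chi^2\rho_i$ with a cutoff $\chi$, and sum over $i$. The left side becomes $\varepsilon^{-1}\sum_i\int\chi^2(\rho_i-\mu^\eta)^2\geq0$. Young's inequality then bounds $\rho_i$ in $H^1_{\rm loc}$, uniformly in $\eta$. By (A.1), $\rho_i\to\mu$ in distributions, and hence weakly in $H^1_{\rm loc}$.

Put $v_i=\nabla\Psi_i\cdot\nabla u$. Since $\sum_i\rho_i(\mathcal L_iu)=0$ and $\sum_iv_i=0$, equation (A.3) gives
$$\varepsilon^{-1}\mu^\eta(\mathcal Lu)=\frac1{\varepsilon N}\sum_i\int v_i(\rho_i-\mu^\eta)\longrightarrow-\frac1N\sum_i\int\nabla v_i\cdot\nabla\Psi_i\,\mathrm d\mu .$$
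Almost everywhere, the last integrand equals $\nabla^2u:\nabla\Psi_i\otimes\nabla\Psi_i+\frac12\nabla u\cdot\nabla|\nabla\Psi_i|^2$. Integrating its second term by parts finishes the proof. ∎

### A.3 Proof of Lemma 3.3

In this proof, constants depend only on $d$. Assume $\mu(\Psi)=0$ and $\delta:=\|\nabla\Psi\|_{C^{d+3}}\leq1$.

Write $f=\sum_kf_{(k)}$ for the Hermite decomposition in $L^2(\mu)$, so that $\mathcal Lf_{(k)}=-kf_{(k)}$. Put $\|f\|_s^2=\sum_k(1+k)^s\|f_{(k)}\|^2$. For integers $s\geq0$, this is equivalent to the usual Sobolev norm with weight $\mu$. With $\partial_a^*=x_a-\partial_a$, let
$$w=x\cdot\nabla\Psi=\Delta\Psi-\mathcal L\Psi,\qquad Af=-\sum_a\partial_a^*(f\,\partial_a\Psi).$$
Then $\int x\cdot J_j(\Psi)\,\mathrm dx=\langle w,(\mathcal L+A)^{j-1}\mathcal L\Psi\rangle$. Set $H=\|w\|_{j-1}^2+\|\Psi\|_{j-1}^2>0$.

*The quadratic part.* The relations $[\partial_a,\partial_b^*]=\delta_{ab}$ give
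$$\Delta^*\Delta=(-\mathcal L)(-\mathcal L+d-2)+\sum_{a<b}(x_a\partial_b-x_b\partial_a)^2,$$
with adjoints in $L^2(\mu)$. The rotation fields are skew-adjoint, so $\|\Delta\Psi_{(k)}\|^2\leq k(k+d-2)\|\Psi_{(k)}\|^2$. Since $w_{(k)}=k\Psi_{(k)}+\Delta\Psi_{(k+2)}$,
$$\begin{aligned}2(-1)^j\langle w,\mathcal L^j\Psi\rangle&=\sum_{k\geq1}k^{j-1}\big(\|w_{(k)}\|^2+k^2\|\Psi_{(k)}\|^2-\|\Delta\Psi_{(k+2)}\|^2\big)\\&\geq\sum_{k\geq1}k^{j-1}\|w_{(k)}\|^2+\sum_{k\geq1}k\big[k^j-(k-2)_+^{j-1}(k-2+d)\big]\|\Psi_{(k)}\|^2 .\end{aligned}$$
We have $j\geq2$ and $2j\geq d$. Expanding $((k-2)+2)^j$ therefore shows that the square bracket is at least $ck^{j-2}$. Also $\|w_{(0)}\|^2\leq2d\|\Psi_{(2)}\|^2$. Hence
$$(-1)^j\langle w,\mathcal L^j\Psi\rangle\geq cH. \tag{A.4}$$

*The remainder.* Say that an operator has order $k$ if it is bounded from $\|\cdot\|_{s+k}$ to $\|\cdot\|_s$. Only integer indices in $[-j,j]$ occur below. The operators $\partial_a,\partial_a^*,x_a$ have order one. By the product rule and duality, multiplication by $\phi$ has order zero, with norm at most $C\|\phi\|_{C^j}$. Moreover,
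$$[\mathcal L,\partial_a^*]=-\partial_a^*,\qquad[\mathcal L,\phi]=2\nabla\phi\cdot\nabla+\Delta\phi-x\cdot\nabla\phi .$$
Thus $A$ has order one and $[\mathcal L,A]$ has order two, both with norm at most $C\delta$. Write
$$(\mathcal L+A)^{j-1}=\mathcal L^{j-1}+(j-1)\mathcal L^{j-2}A+\mathcal R .$$
Each term of $\mathcal R$ contains one commutator or at least two factors $A$. So $\mathcal R$ has order $2j-4$, and
$$\|\mathcal R\mathcal L\Psi\|_{1-j}\leq C\delta\|\Psi\|_{j-1}.$$
For the middle term, treat $\Delta\Psi$ and $\nabla\Psi$, respectively, as the multipliers:
$$\|\mathcal L^{j-2}A\mathcal L\Psi\|_{1-j}\leq C\|\Delta\Psi\,\nabla\Psi\|_{j-2}+C\|w\nabla\Psi\|_{j-2}\leq C\delta\sqrt H .$$
Pairing with $w$ and using (A.4), we obtain $(-1)^j\int x\cdot J_j(\Psi)\,\mathrm dx\geq(c-C\delta)H$. ∎

### A.4 Proof of Theorem 2.1

For $u\in C_c^\infty$, the function $\mathcal Lu$ is Lipschitz and has $\mu$-mean zero. If $\liminf_{\eta\downarrow0}\mathcal E(\eta)/\eta=0$, Lemma 3.2 therefore gives
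$$\int\Sigma:M_1(u)\,\mathrm d\mu=0\qquad\text{for all }u\in C_c^\infty .$$
Recall that $\Sigma$ is locally Lipschitz and grows at most quadratically.

If $d=2$, approximate $|x-x_*|^2/2$ by cutoffs. This yields $\int\operatorname{tr}\Sigma\;(x-x_*)\cdot\nabla\bar\Phi\,\mathrm d\mu=0$, so $\Sigma\equiv0$.

If $d=1$, then $M_1(u)=u''+\bar\Phi'u'$. Hence $(\Sigma\mu)'-\bar\Phi'\Sigma\mu$ is a constant $c_0$, which means $(\Sigma\mu^2)'=c_0\mu$. Since $\Sigma\mu^2$ vanishes at $\pm\infty$, we get $c_0=0$ and again $\Sigma\equiv0$. ∎

### A.5 Proof of Theorem 2.2

Theorem 2.1 covers $d\leq2$. Otherwise, Lemma 3.3 and integration by parts give $\int|x|^2\beta_j\,\mathrm dx\neq0$ for $j=\lceil d/2\rceil$. Let $m\leq j$ be the first index with $\beta_m\neq0$. Since $2m+3\leq d+4$, Lemma 3.1(a) applies. ∎

## B Proofs of Theorems 2.3 and 2.4

### B.1 Proof of Lemma 4.1

The hypothesis says that $M_j(u)$ is a measure with positive semidefinite values.

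*The case $2j<d$.* We use the minimum principle for distributions (see Littman, 1963). Let $\mathcal A$ be a second-order elliptic operator with smooth coefficients and no zeroth-order term on a domain. If $\mathcal Au\leq0$, then $u$ is locally integrable and locally bounded below. Its essential lower limit is a lower semicontinuous representative, which is constant if it attains its infimum.

For a smooth symmetric matrix field $a$ with $0\prec a\preceq I_d$ and $\operatorname{tr}a=d-2j$, we have
$$\mathcal A_au:=a:\nabla^2u-\nabla\bar\Phi\cdot\nabla u=-\frac1{2j}(I_d-a):M_j(u)\leq0 .$$
Taking $a=(1-2j/d)I_d$ shows that $u$ is locally bounded below in $B$.

Next fix $\varrho\in(R_0,2R_0)$, and on $\{|x|<\varrho\}$ take
$$a=(d-2j)\frac{\varrho^2I_d-x\otimes x}{d\varrho^2-|x|^2},\qquad V=-\log(\varrho^2-|x|^2).$$
This $a$ meets the conditions above, and $x^\top ax\leq\varrho^2-|x|^2$. Thus, for $R_0\leq|x|<\varrho$,
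$$\mathcal A_aV\leq\frac{2(d-2j+2-x\cdot\nabla\bar\Phi)}{\varrho^2-|x|^2}\leq0 .$$

For $s>0$, the supersolution $u+sV$ tends to $+\infty$ at the outer boundary of this annulus. So it attains its minimum over the annulus on $\{|x|=R_0\}$. Letting $s\downarrow0$ shows that $u$ attains its infimum over $\{|x|<\varrho\}$ in $\{|x|\leq R_0\}$. Hence $u$ is constant on $\{|x|<\varrho\}$, and $\varrho$ was arbitrary.

*The case $d=2$.* Let $M=M_1(u)$ and $U=\partial_1u+\mathrm i\partial_2u$. Then
$$2\partial_{\bar z}U=\tfrac12(M_{11}-M_{22})+\mathrm iM_{12},\qquad\operatorname{tr}M=2\nabla\bar\Phi\cdot\nabla u .$$
The first identity gives $U\in L^p_{\rm loc}$ for $p<2$. The second then shows that $M$ is a function, and positivity gives
$$2|\partial_{\bar z}U|\leq\nabla\bar\Phi\cdot\nabla u\leq C|U| .$$
By elliptic regularity, $U\in W^{1,p}_{\rm loc}$ for all finite $p$. The similarity principle (Vekua, 1962) states that such a function has the form $U=e^\omega F$, with $\omega$ continuous and $F$ holomorphic.

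Suppose $U\not\equiv0$. On a small circle around the saddle, $U$ then has no zeros and has winding number at least zero. But $\nabla\bar\Phi\cdot\nabla u\geq0$ forces it to have the same winding number as $\nabla\bar\Phi$, namely $-1$. Therefore $U\equiv0$. ∎

### B.2 Proof of Lemma 4.2

The map $S_j$ is equivariant under orthogonal transformations, so it suffices to show that $S_j\not\equiv0$. Its second component is $(-1)^j\int(\nabla\psi\cdot\nabla)^j\partial_2\psi\,\mathrm dx$.

Take $\psi=\psi_0+s\varphi$, where $\psi_0\in C_c^\infty$ equals $x_1^2/2$ on the unit ball and $\varphi$ is supported inside that ball. Let $D=x_1\partial_1$, whose Lebesgue adjoint is $-1-D$. The coefficient of $s^2$ in the integral is
$$\sum_{k+l=j-1}\int D^k\big(\nabla\varphi\cdot\nabla D^l\partial_2\varphi\big)=-\int\varphi\,\Delta p(D)\partial_2\varphi,\qquad p(z)=\sum_{k+l=j-1}(-1)^kz^l .$$
If this vanished for all $\varphi$, the sum of $\Delta p(D)\partial_2$ and its adjoint would vanish on the ball. That sum is
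$$\Delta p(D)\partial_2-\partial_2\,p(-1-D)\Delta .$$
It maps $x_2^3$ to $6(p(0)-p(-1))=6(-1)^{j-1}(1-j)\neq0$. ∎

### B.3 Proof of Lemma 4.3

By the Hahn–Banach theorem, it suffices to show that a continuous functional on $\mathcal Y$ vanishes if it is non-negative on $T(\mathcal K)$. Extend it to $\mathcal F^{n+1}$. Since $C_c^\infty(B)$ is dense in $\mathcal F$, the extension is determined by distributions $u_0,\dots,u_n$ on $B$, and
$$\langle u_0,\psi\rangle+\sum_{j=1}^n\langle u_j,\operatorname{div}J_j(\psi)\rangle\geq0,\qquad\psi\in\mathcal K. \tag{B.1}$$
We must show that $u_0=0$ and that $u_1,\dots,u_n$ are constant.

(a) Insert $s\psi$ and let $s\to0$ from both sides. This gives $u_0=0$ and
$$\sum_{j=1}^n\langle u_j,\operatorname{div}(\mu\,\mathcal L^j\psi\,\nabla\psi)\rangle\geq0,\qquad\psi\in C_c^\infty(B). \tag{B.2}$$
Let $f=\varphi e^{\mathrm i\lambda\xi\cdot x}$, with real $\varphi\in C_c^\infty(B)$ and $|\xi|=1$. Conjugating $\mathcal L$ by the exponential gives $-\lambda^2+\mathrm i\lambda(2\xi\cdot\nabla-\xi\cdot\nabla\bar\Phi)+\mathcal L$. Hence, as polynomials in $\lambda$,
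$$\mu\operatorname{Re}(\mathcal L^jf\,\nabla\bar f)=(-1)^j\lambda^{2j}\Big[\tfrac12\mu\nabla(\varphi^2)-j\xi\,\big(\xi\cdot\nabla(\mu\varphi^2)\big)\Big]+O(\lambda^{2j-1}).$$
Add (B.2) for the real and imaginary parts of $f$, and let $\lambda\to\infty$. We obtain
$$(-1)^{n+1}\langle\xi^\top M_n(u_n)\xi,\mu\varphi^2\rangle\geq0 .$$
Every non-negative test function is a limit of squares, so $M_n((-1)^{n+1}u_n)\succeq0$. By Lemma 4.1, $u_n$ is constant, and its term drops out of (B.2). Repeat the argument with $n-1,\dots,1$.

(b) Suppose first that $n\geq2$. Insert $s\psi$ in (B.1) and let $s\to\infty$. The coefficient of $s^{n+1}$ gives
$$\langle\nabla u_n,(A_\psi^n\mu)\nabla\psi\rangle\leq0,\qquad\psi\in C_c^\infty(B).$$
Now fix $\psi\in C_c^\infty(\mathbb R^d)$ and $0\leq\varphi\in C_c^\infty(B)$, and let $\psi_{y,\lambda}(x)=\psi(\lambda(x-y))$. The expression $(A_\psi^n\mu)\nabla\psi$ contains $2n+1$ derivatives in total. Each one that falls on $\mu$ loses a factor $\lambda$. The substitution $z=\lambda(x-y)$ therefore gives
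$$\lambda^{d-2n-1}\int\varphi(y)(A_{\psi_{y,\lambda}}^n\mu)\nabla\psi_{y,\lambda}\,\mathrm dy\longrightarrow\varphi\mu\,S_n(\psi)\quad\text{in }C_c^\infty(B)$$
as $\lambda\to\infty$. So $S_n(\psi)\cdot\nabla u_n\leq0$ for all $\psi$, and Lemma 4.2 shows that $u_n$ is constant.

Repeating this argument reduces (B.1) to the case $n=1$. The coefficient of $s^2$ then gives (B.2), so $u_1$ is constant as in (a). Finally, large positive and negative $s$ give $u_0=0$. ∎

### B.4 Proof of Lemma 4.4

We use the Nash–Moser theorem in the following form (Hamilton, 1982, Theorem III.1.1.3). *A smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space is locally surjective if its derivative has a smooth tame family of right inverses.* The space $\mathcal F$ with its $C^k$ norms is tame, and nonlinear differential operators and their compositions are smooth tame maps (ibid., Sections II.1.3 and II.2).

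Put
$$\tau=4R_0^2-|x|^2,\qquad\kappa=2n+1,\qquad k_0=(2n+3)\kappa+r+1 .$$
The operator $T$ is polynomial in derivatives of order at most $\kappa$.

**Step 1: removing the divergences.** Let
$$P(\Psi)=\big(\Psi,\nabla\Psi\otimes\nabla\Psi,J_2(\Psi),\dots,J_n(\Psi)\big).$$
Let $\mathcal X$ be the space of tuples of this shape with entries in $\mathcal F$, the matrix entry being symmetric. By (4.1), $T=\mathcal Q\circ P$ for a linear operator $\mathcal Q$. It acts as the identity on the scalar entry, as $\operatorname{div}$ on the vector entries, and on the matrix entry as
$$Qg=\operatorname{div}\big(\operatorname{div}(\mu g)-\tfrac12\mu\nabla\operatorname{tr}g\big).$$
We claim that $\mathcal Q:\mathcal X\to\mathcal Y$ is onto, and hence open.

For $f\in\mathcal F_0$, the field $-x\int_1^\infty s^{d-1}f(sx)\,\mathrm ds$ is smooth away from zero, vanishes outside $B$, and has divergence $f$. Cut it off near zero. The resulting error has compact support in $B$ and integral zero. By the Poincaré lemma, it is the divergence of a field in $C_c^\infty(B)^d$. Thus $\operatorname{div}\mathcal F^d=\mathcal F_0$. By iteration, $\sum_{|\alpha|=3}\partial^\alpha\mathcal F$ has finite codimension in $\mathcal F$.

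Taking $g$ traceless shows that the range of $Q$ contains $\partial_a\partial_b\mathcal F$ and $(\partial_a^2-\partial_b^2)\mathcal F$ for $a\neq b$. It therefore contains all third derivatives. So it has finite codimension and, being the range of a continuous operator between Fréchet spaces, is closed. Finally, $\langle u,Qg\rangle=\frac12\langle M_1(u),\mu g\rangle$. By Lemma 4.1, only constants annihilate the range, which is therefore $\mathcal F_0$.

**Step 2: inverting the linearisation.** Let $[\Psi]_x=(\partial^\gamma\Psi(x))_{|\gamma|\leq\kappa}$ be the jet of $\Psi$. Let $\Pi$ be the space of polynomials of degree at most $n$ in the jet variables $z_\gamma$. The *weight* of a monomial $z_{\gamma_1}\cdots z_{\gamma_k}$ is $|\gamma_1|+\dots+|\gamma_k|$. By the product rule, we can write
$$DP(\Psi)\dot\Psi=\sum_\alpha\partial^\alpha\big(c_\alpha(x,[\Psi]_x)\dot\Psi\big),$$
where the entries of $c_\alpha(x,\cdot)$ lie in $\Pi$ and depend smoothly on $x$. For a field of linear functionals $\Lambda\in\mathcal F\otimes\Pi^*$, define
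$$\mathcal D\Lambda=\sum_\alpha\partial^\alpha\big(\Lambda(x)[c_\alpha(x,\cdot)]\big)\in\mathcal X .$$
We claim that $\mathcal D$ has a right inverse that is a linear differential operator.

Number the entries of $P$ by $j=0,\dots,n$, and let $\Lambda_j$ be the restriction of $\Lambda$ to homogeneous polynomials of degree $j$. Entry $j$ of $\mathcal D\Lambda$ involves only $\Lambda_0,\dots,\Lambda_j$. So it suffices to show that the contribution of $\Lambda_j$ to entry $j$ can be prescribed pointwise.

- For $j=0$, this contribution is $\Lambda_0[1]$.

- For $j=1$, the linearisation of $\partial_a\Psi\,\partial_b\Psi$ is
$$\partial_a(\dot\Psi\,\partial_b\Psi)+\partial_b(\dot\Psi\,\partial_a\Psi)-2\dot\Psi\,\partial_a\partial_b\Psi .$$
Let $\Lambda_1$ vanish on the first derivatives. Its values on the second derivatives then produce any symmetric matrix field. This is Nash's device.

- For $j\geq2$, let $\Lambda_j$ vanish on all monomials of weight other than $2j+1$. Terms of degree $j$ come from linearising $(A_\Psi^j\mu)\nabla\Psi$, which contains $2j+1$ derivatives. Weight $2j+1$ thus occurs only when $\alpha=0$ and $\mu$ is undifferentiated. The contribution is $\mu\Lambda_j[E_j]$, where $E_j\in\Pi^d$ is the Euler–Lagrange expression defined by
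$$DS_j(\psi)\dot\psi=\int E_j([\psi]_x)\dot\psi\,\mathrm dx .$$
Its $d$ entries are linearly independent, since $e\cdot E_j=0$ implies $e\cdot S_j\equiv0$, which forces $e=0$ by Lemma 4.2. So $\mu\Lambda_j[E_j]$ can be any vector field.

**Step 3: an adjustable family.** Let $\mathcal V$ be the space of polynomials on $\mathbb R^d$ of degree at most $\kappa$. Choose $w_\nu\in\mathcal V$, for $1\leq\nu\leq\dim\Pi$, such that a polynomial function of degree at most $n$ on $\mathcal V$ is determined by its values at these points. By scaling, the $w_\nu$ may be arbitrarily small. For $v_\nu\in\mathcal F$, put
$$\Psi_\nu=\tau^{k_0}(w_\nu+v_\nu)\ \text{ in }B,\qquad\Psi_\nu=0\ \text{ outside }B,$$
and define
$$\mathcal P(v)=\sum_\nu\big(P(\Psi_\nu)-P(\Psi_\nu|_{v=0})\big)\in\mathcal X .$$
Then $D\mathcal P(v)\dot v=\mathcal D\Lambda$, where
$$\Lambda(x)[p]=\tau^{k_0}\sum_\nu\dot v_\nu(x)\,p([\Psi_\nu]_x). \tag{B.3}$$

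We solve (B.3) for $\dot v$, given $\Lambda$. In $B$ we have $[\Psi_\nu]_x=Z(x)[w_\nu+v_\nu]_x$, where $Z(x)$ is a triangular matrix with polynomial entries and diagonal $\tau^{k_0}$. For a basis $(p_k)$ of $\Pi$, equation (B.3) is equivalent to
$$\sum_\nu p_k([w_\nu+v_\nu]_x)\,\dot v_\nu(x)=\tau^{-k_0}\Lambda(x)[p_k\circ Z(x)^{-1}]\qquad\text{for all }k .$$
The jet map at each $x$ is a linear isomorphism on $\mathcal V$. So the matrix on the left is invertible throughout $\bar B$ when $\|v\|_{C^\kappa}$ is small. The right side arises from $\Lambda$ by polynomial multiplications and finitely many divisions by $\tau$. Division by $\tau$ is tame on $\mathcal F$, because $\|f/\tau\|_{C^k}\leq C_k\|f\|_{C^{k+1}}$.

Together with Step 2, this gives a smooth tame family of right inverses of $D\mathcal P$. By the Nash–Moser theorem and Step 1, the image under $\mathcal Q\circ\mathcal P$ of any neighbourhood of zero contains an open neighbourhood $\mathcal U_0$ of zero in $\mathcal Y$. We choose the $w_\nu$ and the neighbourhood so that $\|\Psi_\nu\|_{C^r}\leq\delta$.

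**Step 4: correcting at the boundary.** The fixed sum $\sum_\nu T(\Psi_\nu|_{v=0})$ need not lie in $\mathcal Y$, since it may vanish only to finite order on $\partial B$. We add a fixed family to repair this.

For $l=1,\dots,d$, solve $\mathcal L\psi_l=0$ on $\{2R_0<|x|<k\}$, with values $x_l$ on $\partial B$ and zero on the outer sphere. Let $k\to\infty$ along a common subsequence. By the maximum principle and elliptic estimates, the limits are smooth on $\mathbb R^d\setminus B$ and satisfy $|\sum_le_l\psi_l|\leq2R_0$ for all unit vectors $e$. Equality holds at $2R_0e$. By Hopf's lemma, the normal derivatives of $\psi_1,\dots,\psi_d$ have no common zero on $\partial B$.

Extend each $\psi_l$ smoothly into $B$. Then $\mathcal L\psi_l\in\mathcal F$, and Itô's formula gives
$$\psi_l=e^{\mathcal L}\psi_l-\int_0^1e^{s\mathcal L}\mathcal L\psi_l\,\mathrm ds .$$
Under Assumption 2.2, $e^{\mathcal L}$ maps bounded continuous functions into every $C_b^k$, and $e^{s\mathcal L}$ is bounded on $C_b^k$ uniformly in $s\leq1$ (see Elworthy and Li, 1994). So all derivatives of $\psi_l$ are bounded.

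Choose small distinct numbers $s_0,\dots,s_n$ with sum zero. Let $\mathcal O_k=\tau^kC^\infty(\bar B)$, with functions extended by zero, so that $\bigcap_k\mathcal O_k=\mathcal F$. We seek $f_{lp}\in\mathcal O_{r+1}$ such that
$$y_0=\sum_\nu T(\Psi_\nu|_{v=0})+\sum_{l=1}^d\sum_{p=0}^nT(s_p\psi_l+f_{lp}) \tag{B.4}$$
has entries in $\mathcal F$. Outside $B$, this sum is always zero.

*The linear problem.* We claim that for $k\geq n\kappa$ and $G\in\mathcal O_k^{n+1}$, there are $\dot f_{lp}\in\mathcal O_{k-n\kappa}$ with
$$\sum_{l,p}DT(s_p\psi_l)\dot f_{lp}=G\pmod{\mathcal F}. \tag{B.5}$$
By a partition of unity, we may use a single $\psi=\psi_l$ and work on a boundary patch where its normal derivative is non-zero. By Vandermonde's determinant, the functions $F_j=\sum_ps_p^j\dot f_{lp}$, for $0\leq j\leq n$, can be chosen freely.

Entry zero of (B.5) is $F_0$. Terms containing $\mathcal L\psi$ lie in $\mathcal F$. So, modulo $\mathcal F$, entry $j\geq1$ equals
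$$\sum_ps_pA_\psi(\mathcal L^*+s_pA_\psi)^{j-1}(\mu\mathcal L\dot f_{lp})=A_\psi^j(\mu\mathcal LF_j)+\sum_{1\leq i<j}Q_{ji}F_i,$$
where the $Q_{ji}$ are differential operators of order at most $\kappa$.

The operator acting on $F_j$ has order $j+2$, and its coefficient of $\partial_\tau^{j+2}$ is non-zero on the patch. We can therefore solve recursively for the Taylor coefficients of $F_j$ in $\tau$, without enlarging their supports. The solution vanishes to at least the order of its right side, and Borel's lemma realises it as a smooth function. Solving for $F_0,\dots,F_n$ in turn loses at most $\kappa$ orders of vanishing per step. This proves the claim.

*The iteration.* Start with $f=0$, so that (B.4) has entries in $\mathcal O_{k_0-\kappa}$. Suppose its entries lie in $\mathcal O_k$ for some $k\geq k_0-\kappa$, and that $f\in\mathcal O_{k_0-(n+1)\kappa}$. Add to $f$ a solution $\dot f$ of (B.5) with $G=-y_0$. Modulo $\mathcal F$, every remaining term contains a derivative of $\dot f$ times a derivative of $f$ or $\dot f$, both of order at most $\kappa$. So the new entries lie in
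$$\mathcal O_{(k-(n+1)\kappa)+(k_0-(n+2)\kappa)}\subset\mathcal O_{k+1}.$$
Each Taylor coefficient of $f$ is thus eventually fixed. Borel's lemma gives $f_{lp}\in\mathcal O_{r+1}$ for which $y_0\in\mathcal F^{n+1}$. Cutting $f_{lp}$ off at distance $s$ from $\partial B$ preserves its Taylor series and makes its $C^r$ norm $O(s)$. Hence we can arrange that $\|s_p\psi_l+f_{lp}\|_{C^r}\leq\delta$.

The last $n$ entries of $y_0$ are divergences of compactly supported $C^1$ fields, so $y_0\in\mathcal Y$. The lemma follows with $\mathcal U=y_0+\mathcal U_0$ and the family formed by the $\Psi_\nu$ and the $s_p\psi_l+f_{lp}$. The latter are non-constant whenever $s_p\neq0$. ∎

### B.5 Proof of Theorem 2.3

For $d\leq2$ and any regular target, take $N=2$ and $\Psi_1=-\Psi_2\in C_c^\infty$ small and non-zero. Lemma 3.1(b) with $m=1$ gives the claim.

For $d\geq3$, take $n=\lceil d/2\rceil-1$, so that $2n<d$, and increase $r$ to at least $2n+5$. By Lemma 4.3(a), there are finitely many $\chi_k\in\mathcal K$ and positive rationals $\lambda_k$ with
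$$-\sum_k\lambda_kT(\chi_k)\in\mathcal U .$$
Represent this element as in Lemma 4.4, and let $q$ be a common denominator of the $\lambda_k$. Take $q$ copies of that family and $q\lambda_k$ copies of each $\chi_k$. The resulting family is non-trivial and satisfies $\sum_iT(\Psi_i)=0$. That is, $\sum_i\Psi_i=0$ and $\beta_1=\dots=\beta_n=0$.

Each $\Psi_i$ has bounded first and second derivatives. So $\Phi_i=\bar\Phi+\Psi_i$ satisfies Assumption 2.1, with $K/2$ and a larger $R$. Every $\mathcal L\Psi_i$ vanishes outside $B$, and Lemma 3.1(b) with $m=n+1$ completes the proof. ∎

### B.6 Proof of Theorem 2.4

Take $n=m$ and $y=(0,\dots,0,y_m)\in\mathcal Y$ with $y_m\neq0$. Apply Lemma 4.4 with $\delta=1$, and choose $\chi_0\in C_c^\infty(B)$ with $\int|\nabla\chi_0|^2\mathrm d\mu\geq(N_1+1)\sigma$. By Lemma 4.3(b), there are finitely many $\chi_k\in\mathcal K$ and positive rationals $\lambda_k$ with
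$$y-T(\chi_0)-\sum_{k\geq1}\lambda_kT(\chi_k)\in\mathcal U .$$
Clear denominators as in B.5, including $q$ copies of $\chi_0$. This gives a splitting with $\sum_iT(\Psi_i)=qy$. Hence $\beta_j=0$ for $j<m$ and $\beta_m\neq0$, so both parts of Lemma 3.1 apply.

Finally, $\int|\nabla\chi_k|^2\mathrm d\mu\geq\sigma$ for each $k\geq1$. The same bound holds on average over each group formed by $\chi_0$ and the $N_1$ functions from Lemma 4.4. Therefore $\int\operatorname{tr}\Sigma\,\mathrm d\mu\geq\sigma$. ∎
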